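# A Short Proof of the Multi-tier Subset Mechanism Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

Several analysts may request the same private value under different privacy budgets and later pool their answers. Wang et al. (2026) showed that, in the local model, the Subset mechanism can serve all of them so that pooling reveals nothing extra, while each analyst's mean squared error stays within a factor $171/11$ of the single-tier optimum. We give a shorter, self-contained proof. A Subset output is a mixture of a uniform set containing the true value and a uniform set, and enlarging the output leaves the mixing probability unchanged. With this parametrization, one argument gives the budget-dependent bounds for both of their mechanisms, without calculus. It also shows that $171/11$ is the exact worst-case factor of their first mechanism, and that $13/4$ is the exact factor of the second.

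## 1 Introduction

Local differential privacy (LDP) lets a device report sensitive data without trusting the recipient. Often there are several recipients: analysts with different clearances, services on the same phone, or buyers paying different prices. Each recipient $i$ has a budget $\epsilon_i$, and a release should meet two goals:

- **Privacy objective.** A coalition learns no more than its best-informed member.
- **Utility objective.** Each recipient's error is close to what a dedicated $\epsilon_i$-LDP release would give.

Independent releases miss the first goal, and splitting the budget misses the second. Wang et al. [1] meet both for categorical data. They generate a chain of Subset outputs, called templates, and give each recipient the first template within budget. Their main theorem [1, Theorem 5.3] bounds the resulting loss by an explicit ratio of variances, and its proof gives the constant $171/11$. A companion result [1, Theorem 5.4] treats a refined chain.

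Their analysis computes the effect of each operator with binomial coefficients, and takes the variance and the best subset size from earlier work. It then proves each theorem in four cases, one of which has four subcases in the second proof. The constant comes from a sign analysis of a second derivative.

In this work, we describe a Subset output of size $k$ and level $\epsilon$ by its *weight* $k(e^\epsilon-1)$. One operator changes only the size, the other changes only the weight, and the error is monotone in both. This gives three contributions:

- *One proof for both theorems.* We obtain both bounds, for the original mechanisms, from a single statement whose proof does not depend on the parity of the domain size. All the facts we need about the Subset mechanism are proved here.
- *Exact constants.* The worst-case factors are $171/11$ and $13/4$.
- *Two corrections.* We fix a printed sampling parameter, and cover a range of budgets where the original proof uses an incorrect optimality claim.

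Sections 2 and 3 give the definitions, and Section 4 states the results. Section 5 evaluates the worst cases, Section 6 reviews earlier work, and Section 7 concludes. The proofs are in Appendices A–E.

## 2 Preliminaries

**Notations.** Write $[c]=\{1,\dots,c\}$. The true value is $x\in[d]$, where $d\ge2$. Let $\mathbf 1_S$ be the indicator vector of $S\subseteq[d]$, and put $\mathbf e_x=\mathbf 1_{\{x\}}$ and $\mathbf 1=\mathbf 1_{[d]}$. We set
$$h=\lfloor d/2\rfloor,\qquad \tau_k=\ln(d/k-1),$$
and call $\tau_1>\dots>\tau_h\ge0$ the *reference levels*.

**Local differential privacy.** A mechanism is $\epsilon$-LDP if changing its input changes the probability of any output by a factor of at most $e^\epsilon$.

**Base mechanism [2, 3].** For $k\in[d-1]$ and $\epsilon>0$, $\mathrm{Subset}(x,k,\epsilon)$ outputs a $k$-element set $S\subseteq[d]$, with probability proportional to $e^\epsilon$ if $x\in S$ and to $1$ otherwise. The normalizer does not depend on $x$, so the mechanism is $\epsilon$-LDP.

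The output is decoded by the unbiased estimator $\hat x=(\mathbf 1_S-f\mathbf 1)/(t-f)$, where $t=\Pr[x\in S]$ and $f=\Pr[y\in S]$ for $y\ne x$. Its error and the single-tier optimum are
$$V(\epsilon,k)=\mathbb E\|\hat x-\mathbf e_x\|_2^2,\qquad V^*(\epsilon)=\min_{k\in[h]}V(\epsilon,k).$$

## 3 Problem Formulation

We use the setting of [1]. Given $x$ and a list $L=\{\epsilon_1,\dots,\epsilon_m\}$ of positive budgets, a multi-tier mechanism releases an $\epsilon_i$-LDP result $r_i$ to analyst $i$.

**Privacy objectives.** We require the stronger of the two notions in [1].

**Definition 3.1 (Advanced collusion resistance).** For every nonempty $C\subseteq[m]$, all inputs $x,x'$, and every divergence $D$ that cannot increase under post-processing, the results $r_C=(r_i)_{i\in C}$ satisfy
$$D\big(r_C(x)\,\|\,r_C(x')\big)\le\max_{i\in C}D\big(r_i(x)\,\|\,r_i(x')\big).$$

**Lemma 3.2 (Collusion resistance of chains).** *Suppose the results are read from a Markov chain, and that neither its transition kernels nor the positions read depend on the input. Then Definition 3.1 holds.*

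This is the usual post-processing argument (Appendix A), also used in [1, Theorem 4.1] for noise-adding mechanisms.

**Utility objectives.** Let $\mathrm{MSE}_i$ be the mean squared error of the estimate decoded from $r_i$. A mechanism has the *$\alpha$-utility-match property* if $\mathrm{MSE}_i\le\alpha V^*(\epsilon_i)$ for all $x$, $L$ and $i$.

## 4 Multi-tier Subset Mechanisms

### 4.1 A Framework via Mixtures

The mechanisms of [1] use two operators, neither of which reads $x$.

**Expansion operator.** $\mathrm{Expansion}(S)$ adds a uniformly random element of $[d]\setminus S$ to $S$.

**Rescale operator.** $\mathrm{Rescale}(S,\beta)$ keeps $S$ with probability $\beta$, and otherwise replaces it by a uniform set of the same size.

Let $U_k$ be the uniform law on all $k$-sets, and $P_k^x$ the uniform law on those containing $x$. For size $k$ and level $\epsilon$, define the *weight* and the *retention probability*
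$$g=k(e^\epsilon-1),\qquad \theta=\frac{g}{g+d}.$$

**Lemma 4.1 (Properties of the operators).** *The law of $\mathrm{Subset}(x,k,\epsilon)$ is $\theta P_k^x+(1-\theta)U_k$. Expansion changes $(k,\theta)$ to $(k+1,\theta)$, and Rescale changes it to $(k,\beta\theta)$.*

The set $\{x\}$ corresponds to $k=1$ and $\theta=1$. Starting from it, we can therefore generate any sequence of Subset outputs in which *the size never falls and the weight never rises*.

**Lemma 4.2 (Properties of the error).** *Let $c_k=(d-1)k/(d-k)\ge1$. Then*
$$V(\epsilon,k)=\frac{d-1}{d}\left(\frac{c_k}{\theta^2}-1\right),\qquad \frac{c_k}{\theta^2}=(d-1)\,\frac{\cosh^2\frac{\epsilon-\tau_k}{2}}{\sinh^2\frac{\epsilon}{2}}.\tag{1}$$
*Write $F(k,g)$ for this error as a function of size and weight.*

*(a) $F$ increases with $k$ and decreases with $g$. Hence neither operator lowers the error, and $V^*$ is decreasing.*

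*(b) A size $k\in[h]$ is optimal for $\epsilon$ exactly when $\tau_k$ is a reference level nearest to $\epsilon$.*

*(c) For $k\le d-2$, the cost of one expansion is*
$$R_k(g):=\frac{F(k+1,g)}{F(k,g)}=1+\frac{d}{k(d-k-1)}\cdot\frac{1}{1-\theta^2/c_k}.\tag{2}$$
*It exceeds $1$ and increases with $g$.*

See Appendices B and C for the proofs.

### 4.2 A Schedule-based Method

An expansion preserves the weight, so it makes the level jump down. To design a chain, we choose where these jumps occur.

**Definition 4.3 (Schedule).** A *schedule* gives, for each $k\in[h-1]$, an exit weight $p_k$ for size $k$ and an entry weight $q_k>0$ for size $k+1$, such that
$$d-2k-2\le q_k\le p_k,\qquad d-2k-1\le p_k\le d-2k.$$
The corresponding levels are $a_k=\ln(1+p_k/k)$ and $b_k=\ln(1+q_k/(k+1))$. We also set $b_0=\infty$ and $a_h=0$.

At size $k$, the level $\tau_k$ has weight $d-2k$. Therefore
$$\tau_{k+1}\le b_k<a_k\le\tau_k\qquad(k\in[h-1]).\tag{3}$$

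Consider a mechanism that applies to $\{x\}$ a sequence of operators determined by $d$ and $L$, stores some of the sets as templates, and gives analyst $i$ the first template of level at most $\epsilon_i$. It *follows the schedule* if its templates include these (size, level) pairs:

- **(T1)** $(k,\epsilon_i)$, whenever $k\in[h]$ and $a_k\le\epsilon_i\le b_{k-1}$;
- **(T2)** $(k+1,b_k)$, for every $k\in[h-1]$.

Every schedule can be followed. List these pairs by decreasing level. The size never falls, and the weight never rises because $q_k\le p_k$, so Lemma 4.1 applies.

**Theorem 4.4 (Utility under a schedule).** *Let $\Gamma_k=V(b_k,k+1)/V(a_k,k)$ for $k<h$, and let $\Gamma_h=1$. Put $\bar k_i=\max\{2,\lceil d/(e^{\epsilon_i}+1)\rceil\}$. Every mechanism that follows the schedule satisfies*
$$\mathrm{MSE}_i\le\Gamma_{\bar k_i-1}\,V^*(\epsilon_i).$$

The proof is in Appendix D.

### 4.3 Use Cases

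We now recall the two mechanisms of [1, Algorithms 2–5]. Assume $d\ge3$, since for $d=2$ only size $1$ is needed and nothing is lost. Let $K=\lfloor(d-1)/2\rfloor$. Both mechanisms build their templates as follows.

1. At size $1$, visit the budgets above $\tau_1$.
2. Pass through the sizes $1,\dots,K$, ending at $(K,\tau_K)$.
   - $\mathrm{Subset}_1^L$ visits the pairs $(k,\tau_k)$.
   - $\mathrm{Subset}_2^L$ adds the levels $\tau_k$ and $\ln((d+1)/k-1)$, for $k\in[K]$, to the list. At each size $k<K$, it visits the listed levels from its current level down to $\ln((d-1)/k-1)$, then expands and stores the result. At size $K$ it visits them down to $\tau_K$.
3. If $d$ is even, expand once more and store the result.
4. At size $h$, visit the budgets below the current level.

These steps produce the templates (T1) and (T2) for the following schedules.

| Mechanism | $(p_k,q_k)$ | $e^{a_k}$ | $e^{b_k}$ |
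|---|---|---|---|
| $\mathrm{Subset}_1^L$, $2k+2<d$ | $(d-2k,\ d-2k-2)$ | $\frac dk-1$ | $\frac d{k+1}-1$ |
| $\mathrm{Subset}_2^L$, $2k+2<d$ | $(d-2k-1,\ d-2k-1)$ | $\frac{d-1}k-1$ | $\frac{d+1}{k+1}-1$ |
| Both, $2k+2=d$ | $(2,\ 2)$ | $\frac dk-1$ | $\frac{d+2}{k+1}-1$ |

*Table 1: Schedules of the mechanisms of [1].*

Substituting Table 1 into Theorem 4.4 gives Theorems 5.3 and 5.4 of [1] (see Appendix E).

**Theorem 4.5 (Utility of the multi-tier Subset mechanisms).** *Both mechanisms have advanced collusion resistance. Let $w=0$ for $\mathrm{Subset}_1^L$ and $w=1$ for $\mathrm{Subset}_2^L$. For all $x$, $L$ and $i$,*
$$\frac{\mathrm{MSE}_i}{V^*(\epsilon_i)}\le\max\left\{\frac{V\big(\ln(\frac{d+w}{\bar k_i}-1),\,\bar k_i\big)}{V\big(\ln(\frac{d-w}{\bar k_i-1}-1),\,\bar k_i-1\big)},\ \frac{V\big(\ln(\frac{d+2}{h}-1),\,h\big)}{V\big(\ln(\frac dK-1),\,K\big)}\right\}.\tag{4}$$
*Moreover, the $\alpha$-utility-match property holds with $\alpha=171/11$ for $\mathrm{Subset}_1^L$, and with $\alpha=13/4$ for $\mathrm{Subset}_2^L$.*

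Nonpositive levels in (4) are evaluated by (1), with $V(0,\cdot)=\infty$. If $d$ is odd and $\bar k_i=h+1$, the first quotient has the form $V(-\sigma,d-h)/V(\sigma,h)$. This equals $1$ for $\sigma\ne0$, and we also read it as $1$ at $\sigma=0$.

**Remark 4.1.** By Lemma 4.1, rescaling from $\theta$ to $\theta'$ requires $\beta=\theta'/\theta$. The parameter printed in [1] equals the odds $\beta/(1-\beta)$. We read their algorithms with the value of $\beta$ that produces the target levels they specify.

**Remark 4.2.** For even $d$, Case 4 of Appendices D and E of [1] asserts that size $d/2$ is optimal whenever $e^\epsilon<1+4/d$. This fails, for example, when $d=4$ and $\sqrt3<e^\epsilon<2$, because $\epsilon$ is then nearer to $\tau_1=\ln3$ than to $\tau_2=0$. Their theorems remain true: Case 3 of our Appendix D covers these budgets.

## 5 Worst-case Evaluation

Neither constant in Theorem 4.5 can be lowered for its mechanism. Take a single budget $\epsilon$, and let it increase to $\tau_1=\ln(d-1)$. In both instances below, the analyst receives the template $(2,b_1)$, while $V^*(\epsilon)$ tends to $V(\tau_1,1)$. Equation (1) gives the following exact values.

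| Mechanism | $d$ | Error received | Limiting optimum | Limiting ratio |
|---|---|---|---|---|
| $\mathrm{Subset}_1^L$ | $5$ | $V(\ln\frac32,2)=76$ | $V(\ln4,1)=44/9$ | $171/11$ |
| $\mathrm{Subset}_2^L$ | $4$ | $V(\ln2,2)=39/2$ | $V(\ln3,1)=6$ | $13/4$ |

## 6 Related Works

**Differentially private query mechanisms.** The Subset mechanism and its error analysis are due to Wang et al. [2] and Ye and Barg [3]. Park, Nam and Lee [4] and Pan [5] prove exact optimality results that justify $V^*$ as the benchmark. Equation (1) rewrites the known variance (see [4, Theorem 3.3]), and Lemma 4.2(b) is equivalent to [4, Proposition 3.7]. We reprove both for completeness. The mixture in Lemma 4.1 is an instance of the privacy blanket decomposition of Balle et al. [6].

**Multi-tier DP queries.** Xiao, Tao and Chen [7] chain randomized responses by lowering a retention probability, which is the case $k=1$ of Lemma 4.1. Gupte and Sundararajan [8] give collusion-resistant releases for the geometric mechanism. Koufogiannis et al. [9] and Andersson et al. [10] study multiple releases with additive noise, and Girgis et al. [11] study multi-level local privacy.

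The closest work is [1], which contains the only earlier proof of these bounds that we know of. The operators, both mechanisms, inequality (4) and the constant $171/11$ are theirs. So is the idea of comparing errors at the two ends of a gap, which we use in Case 2 of Appendix D. The value $13/4$ also appears there, as a bound for the last expansion when $d$ is even. Our contribution is to organize the proof around the weight, which yields the single schedule argument and the expansion bound (2).

## 7 Conclusion

In terms of size and weight, a multi-tier Subset mechanism is a monotone path, and its loss is bounded by the cost of the jumps between consecutive sizes. This view proves both utility theorems of [1] at once and determines their exact worst-case constants. We have not determined the best constant over all collusion-resistant mechanisms.

## A Proof of Lemma 3.2

Let $j\in C$ hold the earliest position. Running the chain onward from $r_j$ generates $r_C$ without access to the input. Thus $r_C$ is a post-processing of $r_j$, and its divergence is at most that of $r_j$. ∎

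## B Proof of Lemma 4.1

The probability of $S$ is proportional to $1+(e^\epsilon-1)\mathbb I[x\in S]$. A fraction $k/d$ of the $k$-sets contain $x$, so the total masses of the two terms are in the ratio $d:g$. This is the stated mixture.

Expanding a sample from $U_k$ gives a $(k+1)$-set whose law is invariant under all permutations of $[d]$, so this law is $U_{k+1}$. Expanding a sample from $P_k^x$ gives a $(k+1)$-set containing $x$ whose law is invariant under the permutations fixing $x$, so this law is $P_{k+1}^x$. Hence Expansion preserves $\theta$. Rescale mixes the law with $U_k$, which multiplies $\theta$ by $\beta$. ∎

## C Proof of Lemma 4.2

Put $Z=\mathbf 1_S-\frac kd\mathbf 1$ and $v=\mathbf e_x-\frac1d\mathbf 1$. For every $S$, we have $\|Z\|^2=k(d-k)/d$ and $\|v\|^2=(d-1)/d$.

Under $U_k$, the mean of $Z$ is zero. Under $P_k^x$, it is a multiple of $v$ by symmetry, and coordinate $x$ shows that the multiple is $(d-k)/(d-1)$. By Lemma 4.1, the unbiased estimator is therefore
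$$\hat x=\frac1d\mathbf 1+\frac{d-1}{\theta(d-k)}Z.$$
This is the estimator of Section 2, since unbiasedness determines the coefficients of $\mathbf 1_S$ and $\mathbf 1$. Subtracting the squared mean from the second moment gives
$$V(\epsilon,k)=\frac{(d-1)^2}{\theta^2(d-k)^2}\|Z\|^2-\|v\|^2=\frac{d-1}d\left(\frac{c_k}{\theta^2}-1\right).$$
The second identity in (1) follows from $c_k=(d-1)e^{-\tau_k}$ and $\theta=(e^\epsilon-1)/(e^\epsilon+e^{\tau_k})$.

Part (a) holds because $c_k$ increases with $k$ and $\theta$ increases with $g$. Part (b) holds because $\cosh z$ increases with $|z|$. For (c), write
$$R_k(g)=\frac{c_{k+1}-\theta^2}{c_k-\theta^2}=1+\frac{c_{k+1}/c_k-1}{1-\theta^2/c_k},$$
and substitute $c_{k+1}/c_k-1=d/(k(d-k-1))$. ∎

## D Proof of Theorem 4.4

We first record two facts for $k<h$. With $u=d-2k-1\in(0,p_k]$,
$$e^{\tau_k+\tau_{k+1}}=\Big(1+\frac uk\Big)\Big(1+\frac u{k+1}\Big)\le e^{2a_k},\tag{5}$$
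so $a_k$ is at least as near to $\tau_k$ as to $\tau_{k+1}$. Also, $q_k\le p_k$ and Lemma 4.2(a, c) give
$$\Gamma_k=\frac{F(k+1,q_k)}{F(k,p_k)}\ge R_k(p_k)>1.\tag{6}$$

Now fix $\epsilon=\epsilon_i$ and $k=\bar k_i-1\in[h]$. By the definition of $\bar k_i$, we have $\epsilon<\tau_k$ if $k>1$, and $\epsilon\ge\tau_{k+1}$ if $k<h$. By Lemma 4.2(b), the optimal size for $\epsilon$ is $k$ or $k+1$, and it is $k$ when $k=h$. By Lemma 4.2(a), $\mathrm{MSE}_i$ is at most the error of *any* template of level at most $\epsilon$.

**Case 1 ($\epsilon\ge a_k$).** This case includes $k=h$. By (3) we have $\epsilon\le b_{k-1}$, so (T1) supplies the template $(k,\epsilon)$. Its size is optimal, using (5) if $k<h$. Thus $\mathrm{MSE}_i\le V^*(\epsilon)\le\Gamma_kV^*(\epsilon)$.

**Case 2 ($b_k\le\epsilon<a_k$).** By (3) and (5), size $k$ is optimal at level $a_k$. The template (T2) gives
$$\mathrm{MSE}_i\le V(b_k,k+1)=\Gamma_kV^*(a_k)\le\Gamma_kV^*(\epsilon).$$

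**Case 3 ($\epsilon<b_k$).** Since $\epsilon\ge\tau_{k+1}\ge a_{k+1}$, (T1) supplies the template $(k+1,\epsilon)$. If its size is optimal, we are done by (6). Otherwise $V^*(\epsilon)=F(k,g)$, where $g=k(e^\epsilon-1)\le p_k$. The template has weight greater than $g$, so
$$\mathrm{MSE}_i\le F(k+1,g)=R_k(g)V^*(\epsilon)\le R_k(p_k)V^*(\epsilon)\le\Gamma_kV^*(\epsilon).\qquad∎$$

## E Proof of Theorem 4.5

By Lemma 4.1, each $r_i$ is a Subset output of level at most $\epsilon_i$. Lemma 3.2 gives collusion resistance.

Let $k=\bar k_i-1$. In the last row of Table 1, $\Gamma_k$ is the second quotient in (4). Otherwise it is the first, including when $k=h$. So (4) follows from Theorem 4.4. It remains to bound $\Gamma_k$ for $k<h$, in which case $d\ge4$.

**Rows 2 and 3.** Here $q_k=p_k\le d-2$, so $\Gamma_k=R_k(p_k)$ and $\theta\le(d-2)/(2d-2)$. Insert this into (2), together with $c_k\ge1$ and $k(d-k-1)\ge d-2$:
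$$\Gamma_k\le1+4\cdot\frac{d-1}{d-2}\cdot\frac{d-1}{3d-4}\le1+4\cdot\frac32\cdot\frac38=\frac{13}4.$$

**Row 1.** For $j<d/2$, the pair $(j,\tau_j)$ has weight $g=d-2j$ and $\theta=g/(2(d-j))$. Since $4j(d-j)=d^2-g^2$, equation (1) becomes
$$V(\tau_j,j)=(d-1)(N/g^2-1),\qquad N=d(d-1).$$
Put $q=d-2k-2\ge1$. Then $d\ge q+4$, so $N\ge(q+3)(q+4)$. Consequently
$$\Gamma_k=\frac{(q+2)^2}{q^2}\cdot\frac{N-q^2}{N-(q+2)^2}\le\Big(1+\frac2q\Big)^2\,\frac{7q+12}{3q+8},$$
because the fraction containing $N$ decreases with $N$. For $q=1$, the right side equals $171/11$. For $q\ge2$, it is less than $4\cdot\frac73<\frac{171}{11}$. ∎
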